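# Finding Minimum-Cost Circulations in $O(m\log n)$ Expected Time on Non-Sparse Networks with Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas algorithm for the minimum-cost circulation problem. Fix $\delta>0$, and consider a network with $n$ vertices, $m\ge n^{1+\delta}$ edges, integer capacities polynomial in $n$, and integer costs of absolute value at most $C$. The algorithm runs in $O(m\log(nC))$ expected time. The best previous bounds are $m$ times an unspecified power of the logarithm.

In the same range of densities we obtain expected times of $O(m\log n)$ for bipartite matching, $O(m\log(nC))$ for assignment and for shortest paths with negative integer lengths, and $O(m\log(nU))$ for maximum flow with integer capacities at most $U$.

Goldberg and Tarjan conjectured that $O(\log(nC))$ maximum flow computations suffice to find a minimum-cost circulation. For the networks above, our bound is at least as good as any that such a reduction could give.

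## 1 Introduction

In the *minimum-cost circulation problem* we are given bounds and a unit cost for the flow on each edge of a network, and we seek the cheapest flow that obeys the bounds and is conserved at every vertex. Goldberg and Tarjan [12] solved it by successive approximation. Their method halves an error parameter $O(\log(nC))$ times, using a subroutine called *refine*. They asked how fast *refine* can be made, and they conjectured that one maximum flow computation per halving should be enough.

Table 1 lists the main weakly polynomial bounds. Here $n$ is the number of vertices and $m$ the number of edges. The integer capacities and costs have absolute value at most $U$ and $C$, respectively, and $\mathcal L$ stands for $\log^{O(1)}(nCU)$.

| # | Date | Discoverer | Running Time | References |
|---|---|---|---|---|
| 1 | 1972 | Edmonds and Karp | $O(m\log U)$ shortest path computations | [10] |
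| 2 | 1987 | Goldberg and Tarjan | $O(nm\log(n^2/m)\log(nC))$ | [12] |
| 3 | 1992 | Ahuja et al. | $O(nm\log\log U\log(nC))$ | [1] |
| 4 | 2008 | Daitch and Spielman | $m^{3/2}\mathcal L$ | [9] |
| 5 | 2014 | Lee and Sidford | $m\sqrt n\,\mathcal L$ | [14] |
| 6 | 2021 | van den Brand et al. | $(m+n^{3/2})\mathcal L$ | [4] |
| 7 | 2022 | Chen et al. | $m^{1+o(1)}\log U\log C$ | [6] |
| 8 | 2026 | Wice | $m\mathcal L$ | [17] |
| 9 | 2027 | this paper | $O((m+n^{1+\delta})\log(nC)\log_n(nU))$ | |

Table 1: Algorithms for minimum-cost circulations. Algorithms 4–9 are randomized.

Algorithms 6 and 8 settle the exponent of $m$. They leave open whether costs make the problem harder than maximum flow by one logarithmic factor or by many. We prove the following result.

**Theorem 1.1** *For every fixed $\delta>0$ there is a Las Vegas algorithm that, given a network with integer data, finds a minimum-cost circulation or reports that none exists in*
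$$O\big((m+n^{1+\delta})\log(nC)\log_n(nU)\big)$$
*expected time. If $m\ge n^{1+\delta}$ and $U=n^{O(1)}$, this bound is $O(m\log(nC))$.*

We use a word RAM with words of $O(\log(nCU))$ bits. Since a maximum flow algorithm needs $\Omega(m)$ time in the worst case, the second bound establishes the running time predicted by the conjecture, for those networks and with randomization. It does so directly, not by a black-box reduction. For polynomially bounded data and $n^{1+\delta}\le m\le n^{2-\delta}$, our bound for the whole problem equals the bound of [12] for one blocking flow.

The algorithm minimizes a smoothed dual objective in phases, each of which halves the amount of smoothing. A phase moves the prices polynomially many times but spends only constant time per edge on average. We achieve this by separating two tasks.

The first task is to know every reduced cost approximately. Here we cannot afford to lose more than a constant factor. We route the edges through a sparse random subgraph with constant expected congestion and watch only that subgraph (Section 4).

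The second task is to move the prices. Here we replace expanders by stars (Sections 5 and 6). The expanders tolerate polynomial changes in the reduced costs. Such changes are rare, so all the expensive operations together take $o(m)$ time per phase.

Several ingredients are borrowed. Path following is standard; our use of midpoints and of a doubling multiplier resembles that of Wice [17]. Testing for changes over dyadic time intervals, and using expanders to avoid reading edges, come from [4,5]. Descent by small steps found with a dynamic data structure comes from [6], and we use the cut version of [3] as a subroutine. Our routing adapts the clustering of Baswana and Sen [2]; spanners with congestion guarantees are studied in [7]. Expander decomposition from samples appears in [11]. Our contributions are the constant-overhead tracker, a linear-time form of the decomposition, and a price update that needs only these coarse data.

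## 2 Foundations

### 2.1 Definitions

A *network* is a simple graph in which each edge $e=(v,w)$ has an orientation, integer lower and upper bounds, and an integer cost $c_e$. We take $C,U\ge1$. Antiparallel arcs can be accommodated by splitting vertices. A vector on the edges is *balanced* if its net inflow at every vertex is zero. A *circulation* is a balanced vector within the bounds.

For a price function $p$, the *reduced cost* of $e$ is $s_e=c_e-p(v)+p(w)$. If $f$ is balanced and $s,s'$ are the reduced costs for two price functions, then
$$\sum_e f_e(s'_e-s_e)=0. \tag{1}$$

A circulation is *$\epsilon$-optimal* with respect to $p$ if $s_e\ge-\epsilon$ whenever $f_e$ is below its upper bound, and $s_e\le\epsilon$ whenever $f_e$ is above its lower bound. The next two facts are due to Bertsekas and to Tardos.

**Theorem 2.1** ([12, Theorems 2.3 and 4.2]) *Let $f$ be $\epsilon$-optimal with respect to $p$, where $\epsilon>0$.*

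*(a) If the costs are integers and $\epsilon<1/n$, then $f$ has minimum cost.*

*(b) If $|s_e|\ge n\epsilon$, every minimum-cost circulation agrees with $f$ on $e$.*

### 2.2 Expanders and Cuts

For a vertex set $W$, let $\mathrm{vol}(W)$ be its total degree and $\partial W$ the set of edges leaving it. A loop adds one to a degree. A graph on $V$ is a *$\phi$-expander* if $|\partial W|\ge\phi\min\{\mathrm{vol}(W),\mathrm{vol}(V-W)\}$ for all $W$. A set $A$ is a *near $\phi$-expander* if $|\partial W|\ge\phi\,\mathrm{vol}(W)$ for all $W\subseteq A$ with $\mathrm{vol}(W)\le\mathrm{vol}(A)/2$. "With high probability" means with probability $1-n^{-c}$, for any desired constant $c$.

**Theorem 2.2** ([16, Theorems 1.2, 2.1 and 1.3]) *Let $G$ have $k$ edges.*

*(a) In $O(k\log^4k/\phi)$ time we can partition the vertices so that, with probability $1-k^{-c}$, only $O(\phi k\log^3k)$ edges join different parts and each part induces a $\phi$-expander. This holds even if loops are added to preserve the degrees.*

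*(b) Let $A$ be a near $\phi$-expander with $b=|\partial A|\le\phi\,\mathrm{vol}(A)/10$. In $O(b\log k/\phi^2)$ time we can remove vertices of volume at most $4b/\phi$ from $A$ so that the rest induces a $(\phi/6)$-expander.*

*(c) Let $G$ be a $\phi$-expander, given by adjacency lists, whose edges are deleted on-line. We can* evict *further edges so that the remaining edges, if any, always form a $(\phi/6)$-expander. The first $i$ deletions cause $O(i/\phi)$ evictions and take $O(i\log(2k)/\phi^2)$ time.*

In (c) we evict the edges at the pruned vertices of [16], and we evict everything once $i>\phi k/10$.

The next lemma is a known property of electrical flows (compare [13]).

**Lemma 2.3** *Consider a $\phi$-expander with at most $n^2$ edges and with degrees $k_v$. If $\sum_v\chi_v=0$, there is an edge vector $\beta$ with net inflows $\chi_v$ such that*
$$\max_e|\beta_e|=O(\phi^{-2}\log n)\max_v|\chi_v|/k_v,\qquad \sum_e\beta_e^2=O(\phi^{-2})\sum_v\chi_v^2/k_v .$$

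*Proof:* Take the electrical flow. The second bound follows from Cheeger's inequality. The potentials are $\frac12\sum_{i\ge0}Q^ib$, where $b_v=\chi_v/k_v$ and $Q$ is the lazy random walk matrix. The $i$th term has maximum norm at most $\|b\|_\infty\min\{1,2n(1-\phi^2/4)^i\}$. Summing gives the first bound. ∎

We also need the dynamic minimum-ratio cut structure of van den Brand et al. It stores a graph with edge weights $w_a>0$, vertex gradients $\gamma_v$ summing to zero, and vertex potentials, initially zero. We write $\gamma(W)$ and $w(\partial W)$ for sums.

**Theorem 2.4** ([3, Theorem 5.4]) *For graphs of size $O(m)$, polynomially bounded data, and a threshold $\omega>0$, there are a number $\kappa=m^{-o(1)}\le1$ and a deterministic data structure with the following properties.*

1. *It supports inserting and deleting edges, moving gradient from one vertex to another, and reading a potential.*
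2. *If $\gamma\ne0$, it holds an implicit set $W$ and returns $\gamma(W)$ and a number $\hat w\ge w(\partial W)$ such that $\gamma(W)/\hat w\le\kappa\min_{W'}\gamma(W')/w(\partial W')$.*
3. *A* toggle *adds a given $\theta\le1/\hat w$ to the potentials in $W$. It reports a set containing every edge $a$ whose potential difference has changed by at least $\omega/w_a$ since $a$ was inserted or last reported.*
4. *Each operation or report takes $m^{o(1)}$ amortized time, and $i$ toggles cause at most $m^{o(1)}i/\omega$ reports.*

## 3 The Minimum-Cost Circulation Framework

Until Section 7.2 we assume that $C,U=n^{O(1)}$. We may also assume that $\delta<1/2$ and that $n$ exceeds a constant depending on $\delta$ and on these exponents.

### 3.1 Preparing the Network

Add $n$ new vertices and $\lceil(3n)^{1+\delta}\rceil$ edges among them, with cost zero and bounds $\pm1$. Put on every edge the flow midway between its bounds.

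Next add two vertices $o^+,o^-$, the edge $(o^-,o^+)$, and edges $(o^+,v)$ and $(v,o^-)$ for every other vertex $v$. Choose positive half-integral flows of polynomial size on these *artificial* edges so that the total flow is balanced. Give each artificial edge lower bound zero, upper bound twice its flow, and cost $(2n+1)C$.

If the original problem is feasible, no minimum-cost circulation uses an artificial edge. Otherwise its difference from a circulation that uses none would contain a cycle that decreases some artificial flows and increases none. Such a cycle has negative cost.

Now measure all flows from the midpoints, and drop the edges whose bounds coincide. From here on $n$ and $m$ refer to the new network, which is connected and has $m\ge n^{1+\delta}$. The problem is to minimize $\sum c_ef_e$ over balanced vectors with $|f_e|\le u_e$, where $u_e\ge1/2$.

Finally, perturb the costs, as in [9]. Let $\epsilon_0=1/(4nm^3)$, and add to each $c_e$ an independent uniform element of $\{0,\epsilon_0,\dots,(m^3-1)\epsilon_0\}$.

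### 3.2 Certificates

Let $\psi(z)=|z|-\ln(1+|z|)$. For a multiplier $\tau>0$ define
$$F_e(s)=\psi(\tau u_es),\qquad F(p)=\sum_eF_e(s_e),\qquad \sigma_e=|s_e|+\frac1{\tau u_e},\qquad x_e=-\frac{u_es_e}{\sigma_e}.$$
We call $x_e$ the *suggested flow*. Direct calculation gives
$$F_e'(s_e)=-\tau x_e,\qquad F_e''(s_e)=\sigma_e^{-2},\qquad u_e-|x_e|=1/(\tau\sigma_e).$$

Let $s_e$ change by $\Delta$. Put $z=|\Delta|/\sigma_e$, and let $R=F_e(s_e+\Delta)-F_e(s_e)-F'_e(s_e)\Delta$ be the remainder. Since $\sigma_e$ is a 1-Lipschitz function of $s_e$, integration gives
$$R\ge\psi(z), \tag{2}$$
$$R\le z^2\quad\text{and}\quad|F_e'(s_e+\Delta)-F'_e(s_e)|\le2z/\sigma_e\qquad\text{if }z\le1/2. \tag{3}$$
Minimizing over $z\ge0$ gives
$$\psi(z)-\rho z\ge\rho+\ln(1-\rho)\ge-2\rho^2\qquad\text{for }0\le\rho\le5/6. \tag{4}$$

The *errors* of a balanced vector $f$ at $(p,\tau)$ are the numbers $\rho_e=\tau\sigma_e(f_e-x_e)$. We call $f$ a *certificate* for $(p,\tau)$ if all $|\rho_e|\le1/4$. Its *size* is $\sum\rho_e^2$. Every certificate is a circulation. Certificates occur only in the analysis; the algorithm never computes one.

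Suppose we replace $\tau$ by $\tau'$ and keep $p$ and a certificate $f$. Let $b$ be the ratio of the old value of $u_e-|x_e|$ to the new one. Then $b$ lies between $1$ and $\tau'/\tau$, and the new error satisfies $|\rho'_e|\le b|\rho_e|+|b-1|$. Thus for $0\le\alpha\le1$,
$$\begin{aligned}|\rho'_e|&\le|\rho_e|+2\alpha&&\text{if }\tau'=(1+\alpha)\tau,\\ |\rho'_e|&\le\min\{|\rho_e|+\alpha,\ 5/8\}&&\text{if }\tau'=\tau/(1+\alpha).\end{aligned} \tag{5}$$

Let $L$ be the largest power of two with $L^{200}\le m/n$. Since $L=n^{\Omega(1)}$, every fixed positive power of $L$ exceeds every $m^{o(1)}$ factor. Set
$$T=L^{30},\qquad N=L^6,\qquad D=TN=L^{36},\qquad Z=m/T^2 .$$

**Lemma 3.1** *Suppose $(p,\tau)$ has a certificate of size at most $Z$, and $\tau$ is increased by a factor of at most $1+1/T$. Then $F(p)-\inf F\le20Z$ for the new multiplier.*

*Proof:* By (5), the new errors are at most $5/6$ in absolute value, and their squares sum to at most $10Z$. For any $p'$, let $z_e=|s'_e-s_e|/\sigma_e$. By (1), (2) and (4),
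$$F(p')-F(p)\ge\sum_e\big(\psi(z_e)-|\rho_e|z_e\big)\ge-20Z.\qquad∎$$

### 3.3 Phases

A *phase* begins with a pair $(p,\tau_0)$ that has a certificate of size at most $Z$. It ends with a pair $(p,2\tau_0)$ that has the same property. Figure 1 describes it. The tracker is the subject of Section 4, and the pieces are the subject of Section 5.

```
procedure phase(p, τ0);
    [initialization]
    start the tracker; divide the edges into pieces;
    [loop]
    for i ← 1 to T do begin
        τ ← (1 + i/T)·τ0;  done ← false;
        repeat N times begin
            if not done then (p, done) ← round(p, τ);
            unless this is the last pass of the phase,
                give p to the tracker and repair the pieces;
        end;
    end;
    return(p);
end.
```

Figure 1: A phase.

We prove the following lemma in Section 6.

**Lemma 3.2** *Suppose $F(p)-\inf F\le20Z$ and the pieces have the properties in Lemma 5.2. With high probability,* round *takes $O(m/L^{40})$ time and returns prices $p'$ such that $F(p')\le F(p)$ and $(p',\tau)$ has a certificate of size at most $L^6Z$. If it reports "done", there is a certificate of size at most $Z$. Otherwise $F(p)-F(p')>20Z/N$.*

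By Lemmas 3.1 and 3.2, some round reports "done" for each $i$. Hence the phase is correct.

We shall only use multipliers between $n^{-O(1)}$ and $n^{O(1)}$. Since $F(p)\le F(0)+20Z$ and $\psi(z)\ge|z|/2-1$, all reduced costs are then polynomially bounded.

The running time depends on how quickly the reduced costs move. Within a phase, define the *scale* $S_e(s)=|s|+1/(\tau_0u_e)$. Thus $S_e(s_e)/2\le\sigma_e\le S_e(s_e)$. Define
$$d_e(s,s')=\frac{|s-s'|}{\min\{S_e(y):y\text{ lies between }s\text{ and }s'\}}.$$
Then
$$S_e(s')\le(1+d_e(s,s'))\,S_e(s),\qquad 1+d_e(s,s'')\le(1+d_e(s,s'))(1+d_e(s',s'')). \tag{6}$$
To verify the second inequality, let $d_1,d_2$ be the distances on the right. Let $\mu_1,\mu_2$ be their denominators, numbered so that $\mu_1\le\mu_2$. Then $\mu_2\le S_e(s')\le(1+d_1)\mu_1$ and $d_e(s,s'')\le d_1+d_2\mu_2/\mu_1$.

Let $p_t$ be the prices after $t$ passes through the inner loop, for $0\le t\le D$. We call $t$ the *time*, and we write $d_e(t,t')$ for the distance between the reduced costs of $e$ at two times.

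**Lemma 3.3** *If all rounds succeed, then for $t<t'$,*
$$\sum_e\frac{d_e(t,t')^2}{1+d_e(t,t')}=O\Big(m\Big(\frac{t'-t}{D}\Big)^{3/2}\Big). \tag{7}$$

*Proof:* Let the multipliers at the two times be $\tau$ and $(1+\alpha)\tau$. Then $\alpha\le\min\{1,(t'-t)/D+1/T\}$. Take certificates $f,f'$ of size at most $L^6Z$, and measure both sets of errors at $\tau$. By (5), the errors $\rho_e,\rho'_e$ are at most $5/8$ in absolute value, and their squares sum to $O(L^6Z+\alpha^2m)$.

Let $I_e=(F'_e(s'_e)-F'_e(s_e))(s'_e-s_e)$. Let $z_e=|s'_e-s_e|/\sigma_e$ and $z'_e=|s'_e-s_e|/\sigma'_e$. Applying (1) to $f-f'$ gives
$$\sum I_e\le\sum(|\rho_e|z_e+|\rho'_e|z'_e).$$
Applying (2) in both directions gives $I_e\ge\psi(z_e)+\psi(z'_e)$. Subtract three quarters of this inequality and use (4). The result is $\sum I_e=O(L^6Z+\alpha^2m)$. This is within the right side of (7), because $L^6Z=m/D^{3/2}$.

Finally, let $\mu$ be the least value of $\sigma_e$ between $s_e$ and $s'_e$, and let $\ell=|s'_e-s_e|$. Then
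$$I_e\ge\ell\int_0^\ell\frac{dy}{(\mu+y)^2}=\frac{(\ell/\mu)^2}{1+\ell/\mu},$$
and $\ell/\mu\ge d_e(t,t')$. ∎

## 4 Tracking the Reduced Costs

In this section we maintain approximations to all reduced costs during a phase in $O(m)$ expected time. The change in the reduced cost of an edge is the signed sum of the changes along any walk between its ends. It therefore suffices to watch a sparse set of edges that contains a short walk for every edge.

### 4.1 Routing with Constant Congestion

**Lemma 4.1** *There is a constant $\lambda=\lambda(\delta)$ with the following property. Given a multigraph with $k\le m$ edges and at most $n$ vertices, in $O(k+n)$ time we can assign to each edge a random walk between its ends, of at most $\lambda$ edges, so that:*

*(a) the expected number of times any given edge is used by the walks is at most $\lambda$;*

*(b) the expected number of distinct edges used is $O(\sqrt{mn})$.*

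*Proof:* Let $q=\sqrt{n/m}$. The construction is recursive. A loop gets the empty walk. Group the other edges into *bundles* with the same ends, and choose a uniformly random *representative* of each bundle. At recursion depth $\lceil2/\delta\rceil$, the walk of each edge is the representative of its bundle.

At a smaller depth, order the bundles at each vertex by nonincreasing size. Then mark each vertex independently with probability $q$. Consider an edge $e$ at a vertex $v$. Among the bundles at $v$ up to and including that of $e$, take the last one whose other end is marked. Its representative is the *exit* of $e$ at $v$.

If $e$ lacks an exit at either end, its walk is the representative of its bundle. Otherwise its exits lead to marked vertices $v'$ and $w'$. Create an edge $e'=\{v',w'\}$, which stands for the three-edge walk formed by $e$ and its exits. Recur on the marked vertices and the new edges. The walk of $e$ consists of one exit, the expanded walk of $e'$, and the other exit. With radix sorting, each level takes $O(k+n)$ time.

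Let the bundles at $v$ have sizes $k_1\ge k_2\ge\cdots$, and let $h$ belong to the $i$th. The expected number of edges whose exit at $v$ is $h$ equals
$$\frac1{k_i}\sum_{j\ge i}k_j\,q(1-q)^{j-i}\le1 .$$
So in expectation $h$ is an exit at most twice, and it is the whole walk of at most one edge. Suppose the recursion gives (a) and the length bound with constant $\lambda'$. Conditioning on the current level, we find that the expected number of uses of $h$ is at most $3+3\lambda'$. Walks have at most $2+3\lambda'$ edges. Since the depth is constant, so is $\lambda$.

Every edge used is of one of three kinds:

- a representative of a bundle with a marked end, of which there are at most $2qk$ in expectation;
- a representative of a bundle that precedes, at some vertex, all bundles leading to marked vertices, of which there are at most $n/q$ in expectation;
- an edge $e$ such that $e'$ is used in the recursion.

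At the last level the expected number of vertex pairs is at most $n^2q^{4/\delta}\le1$. This proves (b). ∎

### 4.2 The Tracker

Let $J=\log_2D$. For $0<t<D$, let $2^\nu$ be the largest power of two dividing $t$. The *parent* of $t$ is $\pi(t)=t-2^\nu$, and the *level* of $t$ is $j=J-\nu$. The times form a tree with root $0$, and levels increase along every path away from the root. There are $2^{j-1}$ times of level $j$, each with at most $j$ proper ancestors.

Let $\theta_j=1/(4j^2)$, so that $\sum\theta_j<1/2$. At a time $t$ of level $j$, call an edge $e$

- *flagged* if $d_e(\pi(t),t)\ge\theta_j$;
- *restless* if $d_e(\pi(t),t)\ge\theta_j/(10\lambda)$.

The *estimate* $\bar s_e$ at time $t$ is the reduced cost of $e$ at the latest time, among $t$ and its ancestors, at which $e$ is flagged. If there is no such time, we use time $0$. By (6),
$$d_e(\bar s_e,s_e)\le\prod_j(1+\theta_j)-1<1 . \tag{8}$$

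To find the flagged edges we compute a set $B_t$ at each time, starting with the set $B_0$ of all edges. We group the edges of $B_t$ by the value of $\lfloor\log_2S_e(s_e)\rfloor$ at time $t$. There are $O(\log n)$ groups. We apply Lemma 4.1 to each group with fresh random choices, and for each edge used we list the walks that contain it. We also store $p_t$.

At time $t>0$ we visit every proper ancestor $a$ of $t$, and we test whether each edge used by the walks of $a$ is restless. An edge belongs to $B_t$ if, for some such $a$, it lies in $B_a$ and its walk there contains a restless edge. We then test each edge of $B_t$ to see whether it is flagged.

**Lemma 4.2** *Every edge flagged at time $t$ belongs to $B_t$.*

*Proof:* Suppose $e\notin B_t$, and let $a$ be the latest proper ancestor of $t$ with $e\in B_a$. At time $a$, the scales of $e$ and of the edges on its walk lie in some interval $[S,2S)$. By the choice of $a$, no edge of this walk is restless at any later time on the tree path from $a$ to $t$. By (6), the scales of these edges stay below $4S$ along the path.

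Across a tree edge that ends at level $j$, therefore, $s_e$ changes by less than $\lambda\cdot4S\cdot\theta_j/(10\lambda)=0.4\,\theta_jS$. These changes total less than $S/5$, so $S_e$ exceeds $4S/5$ on the whole range that $s_e$ covers. Thus $d_e(\pi(t),t)<\theta_j/2$, where $j$ is the level of $t$. ∎

For each edge we keep a stack of its reduced costs at those times on the current tree path at which it is flagged. In passing from $t-1$ to $t$, we pop the entries of the times that leave the path and push those of $t$. We report the edges affected, in order of their indices.

**Lemma 4.3** *The estimates and reports are determined by the sequence of prices. For any fixed sequence satisfying (7), the tracker takes $O(m)$ expected time.*

*Proof:* The first statement follows from Lemma 4.2, since being flagged depends only on the prices.

By (7), there are $O(j^42^{-3j/2}m)$ restless edges at a time of level $j$. By Lemma 4.1(a), each of them lies on at most $\lambda$ walks of each ancestor in expectation. So the expected total length of the lists read during the phase is
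$$\sum_j2^{j-1}\cdot j\lambda\cdot O(j^42^{-3j/2}m)=O(m).$$
This also bounds $\sum|B_t|$, and hence the work for new walks, stacks and reports, apart from $O(n\log n)$ overhead per time.

By Lemma 4.1(b), the tests for restlessness take $O(\sqrt{mn}\log^2n)$ expected work per time. Since $\sqrt{mn}\le m/L^{100}$ and there are $L^{36}$ times, these tests and the overhead total $o(m)$. ∎

*Remark:* The rest of the algorithm sees only the estimates and reports. The prices are therefore independent of the tracker's random choices, and Lemma 4.3 applies even though the prices are produced on-line.

## 5 Use of Expanders

We maintain a partition of the edges into expanders, called *pieces*. A *port* is a pair $(P,v)$ such that piece $P$ has an edge at $v$. The *degree* of the port is the number of such edges.

### 5.1 Decomposition in Linear Time

**Lemma 5.1** *There is a $\phi=\Theta(1/\log^3n)$ such that, with high probability, any $k$ edges of the network can be partitioned in $O(k+n\log n)$ time into $\phi$-expanders having $n\log^{O(1)}n$ ports in all.*

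*Proof:* Let $q=\log^{-7}n$ and $k_0=\log^{40}n$. Repeatedly remove vertices of degree less than $k_0$, making each edge removed a piece by itself. If fewer than $nk_0$ edges remain, make each of them a piece and stop. Otherwise let $G$ be the remaining graph, and let $k$ now denote its number of edges. We shall cover half of these edges by vertex-disjoint expanders in $O(k)$ time. Repeating the whole procedure on the other edges proves the lemma.

Sample each edge with probability $q$. A tilde denotes a count in the sample, divided by $q$. Given a vertex partition, let $\mathrm{out}(v)$ be the number of edges from $v$ to other parts. With high probability:

(i) for every $W$, the numbers $|\partial W|$ and $\widetilde{|\partial W|}$ differ by at most $q\,\mathrm{vol}(W)$;

(ii) for every partition and every $W$, $\sum_{v\in W}(\mathrm{out}(v)-\widetilde{\mathrm{out}}(v))\le q^2k$.

Both follow from Chernoff and union bounds. For (i), the failure probability for one set is $\exp(-\Omega(q^3k_0|W|))$. For (ii), it is $\exp(-\Omega(q^5nk_0))$ for each of at most $(2n)^n$ choices. Applied to single vertices, (i) shows that the sample also approximates volumes.

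Apply Theorem 2.2(a) to the sample with parameter $\phi_0=\Theta(1/\log^3n)$, small enough that $\sum\widetilde{\mathrm{out}}(v)\le k/2$. This takes $O(k)$ time. By (ii), at most $0.3k$ edges of $G$ join different parts. Call $v$ *bad* if $\mathrm{out}(v)>\widetilde{\mathrm{out}}(v)+q\deg(v)$. By (ii) again, the bad vertices have volume at most $qk$.

For each part $A$, form a graph as follows. Keep the edges inside $A$. Redirect the other edges at its bad vertices to a dummy vertex. Turn the other edges at its good vertices into loops. Let $W\subseteq A$ with $\mathrm{vol}(W)\le\mathrm{vol}(A)/2$. The number of edges leaving $W$ in this graph is at least
$$\widetilde{|\partial W|}-\sum_{v\in W}\widetilde{\mathrm{out}}(v)-2q\,\mathrm{vol}(W)\ \ge\ \big((1-q)\phi_0-2q\big)\mathrm{vol}(W),$$
because the first two terms count the sampled edges between $W$ and $A-W$. So $A$ is a near $(\phi_0/2)$-expander.

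If the dummy vertex has degree greater than $\phi_0\mathrm{vol}(A)/20$, discard $A$. Otherwise apply Theorem 2.2(b). The dummy degrees sum to at most $qk$. Hence the total time is $O(k)$, and the total volume lost is at most $20qk/\phi_0\le k/10$. The sets that remain induce $(\phi_0/12)$-expanders containing at least half the edges. ∎

### 5.2 Repairing the Pieces

To *file* a set of edges, we record for each its current reduced cost $s_e^\circ$ and its suggested flow $x_e^\circ$ for the multiplier $\tau_0$. We group the edges by $\lfloor\log_2S_e(s^\circ_e)\rfloor$ and apply Lemma 5.1 to each group. Each new piece $P$ thus has a number $S_P$ with $S_P\le S_e(s_e^\circ)<2S_P$ on its edges. Put $\sigma_P=S_P/(8L)$. For each port we maintain an array of its edges and the net inflow of $x^\circ$ along them.

At the start of a phase we file all edges. At each later time, an edge reported by the tracker is *stale* if $d_e(\bar s_e,s_e^\circ)\ge L$. We delete the stale edges from their pieces, using Theorem 2.2(c). We then file the stale and evicted edges as new pieces. Pieces are never merged.

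**Lemma 5.2** *With high probability, the following hold at the start of every round.*

*(a) Every piece is a $(\phi/6)$-expander, and there are at most $nL^{37}$ ports.*

*(b) If $e\in P$, then $\sigma_P\le\sigma_e\le64L^2\sigma_P$ and $\tau|x_e-x_e^\circ|=O(L/\sigma_P)$.*

*Proof:* There are at most $L^{36}$ filings, which gives (a).

By (6) and (8), every edge has $1+d_e(s_e,s_e^\circ)\le2(L+1)\le4L$. So between $s_e^\circ$ and $s_e$ the scale lies in $[S_P/(4L),\,8LS_P]$. This gives the bounds on $\sigma_e$.

At multiplier $\tau_0$, the derivative of $x_e$ with respect to $s_e$ is $-1/(\tau_0S_e^2)$. Moving from $s_e^\circ$ to $s_e$ therefore changes $x_e$ by at most $16L^2/(\tau_0S_P)$. Raising the multiplier to $\tau$ changes it by at most $u_e-|x_e|\le4L/(\tau_0S_P)$ more. ∎

**Lemma 5.3** *If (7) holds and the decompositions succeed, the pieces are maintained in $O(m)$ time per phase.*

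*Proof:* Suppose $e$ is filed at time $t$ and is found stale at time $t'$, before being filed again. By (6) and (8), $1+d_e(t,t')\ge L/2$. The intervals $[t,t']$ that arise for one edge do not overlap.

Let $k$ be a power of two with $L^{1/3}\le k<2L^{1/3}$, and call the multiples of $D/k$ *grid times*. We can split $[t,t']$ into at most one interval between grid times and at most $2J$ aligned dyadic intervals shorter than $D/k$. By (6), either $d_e\ge L/6$ on the first interval, or $d_e\ge1/(2J)$ on one of the others. Charge the event to that edge and interval. No pair is charged twice, so by (7) the number of events is at most
$$O(k^2m/L)+\sum_{j>\log_2k}2^j\cdot O(J^22^{-3j/2}m)=O(mJ^2/L^{1/6}).$$

Each event costs polylogarithmic amortized time, including evictions and refiling. With the overhead of $O(n\log^2n)$ per filing, the repairs take $o(m)$ time. The initial filing takes $O(m)$ time. ∎

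## 6 Implementation of a Round

In this section we prove Lemma 3.2. We replace each piece by a star and minimize an upper bound on $F$. When a vertex moves too far from the center of a star, we restore its true edges. This lowers the upper bound, and the decrease pays for the work.

With $\kappa$ as in Theorem 2.4, set
$$r=L^{-3},\qquad\eta=L^{-33},\qquad\omega=\kappa r^2/100 .$$
The symbols $s_e$, $\sigma_e$ and $g_e=F'_e(s_e)$ refer to the start of the round. Let $\Pi\le nL^{37}$ be the number of ports. Note that $r^2\Pi\le\eta^2m=Z/L^6$.

### 6.1 The Auxiliary Problem

Each edge is *implicit* or *explicit*; initially all are implicit. The *auxiliary graph* has the vertices of the network and one more vertex for each piece. Its edges, which we call *links*, are the explicit edges and the ports that still have implicit edges. A port $(P,v)$ is directed from $P$ to $v$.

The variables are potentials $y$ on the auxiliary graph, initially zero. For a link or edge $a$, let $\Delta_a$ be the potential of its head minus that of its tail. For a port $a=(P,v)$, let $k_a$ be its number of implicit edges, let $G_a$ be the net inflow of $g$ at $v$ along these edges, and let $\xi_a=\Delta_a/\sigma_P$. Define $M=\sum_aM_a(\Delta_a)$, where
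$$M_a(\Delta)=\begin{cases}G_a\Delta+3k_a(\Delta/\sigma_P)^2&\text{if $a$ is a port of $P$,}\\ F_a(s_a+\Delta)-F_a(s_a)&\text{if $a$ is an explicit edge.}\end{cases}$$
Over the ports of one piece, $\sum G_a=0$. Also, $\sum G_a\Delta_a$ equals the sum of $g_e\Delta_e$ over the implicit edges of the piece.

We shall keep $|\xi_a|\le2r$ for every port that is a link. An implicit edge $e$ with ports $a,b$ then has
$$z_e=|\Delta_e|/\sigma_e\le|\xi_a|+|\xi_b|\le4r.$$
By (3), its remainder is at most $2\xi_a^2+2\xi_b^2$. This has two consequences:
$$-20Z\le F(p+y)-F(p)\le M, \tag{9}$$
$$\text{making $e$ explicit lowers $M$ by at least }\xi_a^2+\xi_b^2. \tag{10}$$

### 6.2 The Algorithm

We keep the auxiliary graph in the structure of Theorem 2.4, with threshold $\omega$. Each link has a weight and a stored *slope*. The gradient of a vertex is the net inflow of the slopes. There are three operations.

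*Refresh* a link $a$. Read $\Delta_a$. If $a$ is a port, set $w_a=(r\sqrt{k_a}+\eta k_a)/\sigma_P$. If $a$ is an explicit edge, set $w_a=r/\sigma'_a$, where $\sigma'_a$ is the value of $\sigma_a$ at the prices $p+y$. Set the slope to $M'_a(\Delta_a)$, with error at most $\kappa w_a/4$, and reinsert the link. If $a$ is a port with $|\xi_a|\ge r$, open it.

*Open* a port. While it has an implicit edge, delete one from the piece using Theorem 2.2(c). Make that edge and all evicted edges explicit. Afterwards remove the ports that have no implicit edges, and refresh the other links affected.

*Move.* This applies if the structure returns $\gamma(W)/\hat w\le-\kappa$. Toggle $W$ by the power of two $\theta$ with $\omega/2<\theta\hat w\le\omega$. Refresh all reported links.

A round refreshes every port and then moves as long as possible. Let $X$ be the final set of explicit edges, and let
$$Y=\sum_{\text{ports}}k_a\xi_a^2+r^2|X| .$$
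The round returns $p'=p+y$, and it reports "done" if $Y\le Z/(2L^5)$.

The deletions use a separate instance of Theorem 2.2(c), started on the current piece, and they are undone when the round ends. Thus the implicit edges of a piece, if any, form a $(\phi/36)$-expander.

It remains to estimate $G_a$. We have $g_e=-\tau x_e^\circ-\tau(x_e-x_e^\circ)$. The contribution of the first term is stored. The second term is $O(L/\sigma_P)$ by Lemma 5.2. By Hoeffding's inequality, sampling $O((L/\kappa\eta)^2\log n)$ edges of the port gives the initial $G_a$ to within $\kappa\eta k_a/(10\sigma_P)$, with high probability.

When an edge becomes explicit we subtract its term from the estimate. When $k_a$ first falls below half its initial value we recompute $G_a$ directly, charging the work to the explicit edges. The error is therefore always at most $\kappa w_a/5$.

### 6.3 Analysis

**Lemma 6.1** *The invariant $|\xi_a|\le2r$ holds, $M$ never increases, and the round takes $O(m/L^{40})$ time.*

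*Proof:* Before a move, each $\Delta_a$ is within $\omega/w_a$ of its value at the last refresh. After the move it is within $2\omega/w_a$. For a port this gives $|\xi_a|\le r+2\omega/r\le2r$. For every link it gives $M_a''\le6w_a^2/r^2$ throughout this range. Hence, whenever we test for a move, each slope has error at most $\kappa w_a/4+6\omega w_a/r^2\le\kappa w_a/2$.

Let $\omega'=\theta\hat w$. The absolute changes in the $\Delta_a$, weighted by $w_a$, sum to at most $\omega'$. So the move changes $M$ by at most
$$-\kappa\omega'+\kappa\omega'/2+3\omega'^2/r^2\le-\kappa\omega/5 .$$
By (10), an eviction does not increase $M$, and a deletion lowers it by at least $r^2$.

Let $\Gamma$ be the final value of $-M$. By (9), $\Gamma\le20Z$. There are thus $O(Z/(\kappa\omega))$ moves, and by Theorem 2.2(c),
$$r^2|X|=O(\Gamma/\phi). \tag{11}$$
The moves, reports and openings take $m^{o(1)}Z/\omega^2=m^{1+o(1)}/L^{48}$ time. Sampling and initialization take $m^{o(1)}\Pi L^{68}\le m^{1+o(1)}/L^{95}$ time. ∎

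When no move applies, Theorem 2.4 gives $|\gamma(W)|\le w(\partial W)$ for every $W$. By the max-flow min-cut theorem, we can balance the slopes by changing each by at most $w_a$. So the auxiliary graph has a balanced vector
$$q_a=M'_a(\Delta_a)-\zeta_a,\qquad|\zeta_a|\le2w_a . \tag{12}$$

**Lemma 6.2** *The pair $(p',\tau)$ has a certificate of size at most $L^5Y+Z/L$.*

*Proof:* For a port, let $\chi_a=q_a-G_a=6k_a\xi_a/\sigma_P-\zeta_a$. These numbers sum to zero over each piece, since both $q_a$ and $G_a$ do. Moreover,
$$\sigma_P|\chi_a|\le16rk_a,\qquad\sum_{\text{ports}}\sigma_P^2\chi_a^2/k_a=O(Y+r^2\Pi+\eta^2m)=O(Y+Z/L^6).$$
Use Lemma 2.3 to route $\chi$ by a vector $\beta$ on the implicit edges of each piece. Set $q_e=g_e+\beta_e$ on these edges. The net inflow at $v$ along the implicit edges of $P$ is then $q_{(P,v)}$. So, together with its values on $X$, the vector $q$ is balanced in the network.

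Let $f=-q/\tau$. Its errors at $(p',\tau)$ are $\rho_e=\sigma'_e(F'_e(s_e+\Delta_e)-q_e)$. For an explicit edge, $|\rho_e|\le2w_e\sigma'_e\le4r$. For an implicit edge, $\sigma'_e\le2\sigma_e$, so (3) and Lemma 5.2 give
$$|\rho_e|\le4z_e+128L^2\sigma_P|\beta_e| .$$
By Lemma 2.3, every $|\rho_e|$ is at most $rL^2\log^{O(1)}n\le1/4$, and
$$\sum\rho_e^2\le L^4(Y+Z/L^6)\log^{O(1)}n\le L^5Y+Z/L.\qquad∎$$

**Lemma 6.3** $Y=O(\Gamma/\phi+Z/L^6)$.

*Proof:* Since $q$ is balanced in the auxiliary graph, $\sum q_a\Delta_a=0$. Hence
$$\Gamma=\sum_a\big(M'_a(\Delta_a)\Delta_a-M_a(\Delta_a)-\zeta_a\Delta_a\big).$$
The term of a port is at least
$$3k_a\xi_a^2-2(r\sqrt{k_a}+\eta k_a)|\xi_a|\ \ge\ 2k_a\xi_a^2-2r^2-2\eta^2k_a .$$
For an explicit edge, let $z=|\Delta_a|/\sigma'_a$. By (2), applied at the final reduced cost, and by (4), its term is at least $\psi(z)-4rz\ge-32r^2$. Therefore
$$2\sum k_a\xi_a^2\le\Gamma+32r^2|X|+O(Z/L^6).$$
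Now apply (11). ∎

*Proof of Lemma 3.2:* Lemma 6.1 gives the time bound, and (9) gives $F(p)-F(p')\ge\Gamma\ge0$. Since $\Gamma\le20Z$, Lemmas 6.2 and 6.3 give a certificate of size $O(L^5Z/\phi)\le L^6Z$. If the round reports "done", the size is at most $Z/2+Z/L\le Z$. Otherwise Lemma 6.3 gives $\Gamma=\Omega(\phi Z/L^5)>20Z/N$. ∎

## 7 The Complete Algorithm

### 7.1 Polynomially Bounded Data

Call an edge *undecided* for a price function if $|s_e|<\epsilon_0/n$.

**Lemma 7.1** *With probability at least $1-m^{-n}$ over the perturbation, every price function has fewer than $2n$ undecided edges.*

*Proof:* Fix $2n$ edges and a spanning forest of them. At least $n$ of the edges close cycles with the forest. If all the edges are undecided, each of these cycles has cost less than $\epsilon_0$ in absolute value. Its cost is a multiple of $\epsilon_0$, so it is zero. Given the costs on the forest, these events are independent, and each has probability at most $m^{-3}$. There are at most $m^{2n}$ choices of the edges. ∎

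**Theorem 7.2** *Suppose the input network has $n$ vertices, $m$ edges and $C,U=n^{O(1)}$. In $O((m+n^{1+\delta})\log n)$ expected time we can either detect infeasibility, or find an integral circulation and prices with respect to which it is $1/(2n)$-optimal.*

*Proof:* Prepare the network as in Section 3.1. Start with $p=0$ and with the largest power of two $\tau$ such that $\tau u_e|c_e|\le1/(4T)$ for all $e$. The zero vector has errors $\tau u_ec_e$, so it is a certificate of size at most $Z$. Run phases until $\tau>2mn/\epsilon_0$. There are $O(\log n)$ of them.

For the final prices and any circulation $f$, consider the sum $\sum(u_e|s_e|+s_ef_e)$. Its terms are nonnegative, and by (1) it differs from the cost of $f$ by a constant. For a certificate, each term is at most $\frac54|s_e|/(\tau\sigma_e)\le2/\tau$. So for a circulation $f^*$ of minimum perturbed cost, the sum is less than $\epsilon_0/n$.

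Take $f^*$ integral in the original coordinates. On each edge it is either at a given bound or at least one unit away from it. Hence $f^*_e=-u_e\,\mathrm{sign}(s_e)$ on every edge that is not undecided.

Fix these flows. We have just shown that they extend to a circulation. Find an integral extension by one maximum flow computation on the undecided edges. By Lemma 7.1 and [3], this takes $n^{1+o(1)}$ time. Any extension is $(\epsilon_0/n)$-optimal for the perturbed costs, hence $1/(2n)$-optimal for the true costs. By Theorem 2.1(a) it has minimum cost. The input is infeasible exactly when the extension uses an artificial edge.

All numbers fit in $O(\log n)$ bits. Scales, weights and toggles lie between $n^{-O(1)}$ and $n^{O(1)}$. Toggles are powers of two, so the prices stay on a fixed grid of inverse polynomial spacing. We round slopes, weights and the flows $x^\circ$ to such a grid, which the slack in the inequalities of Section 6 allows.

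Now fix all random choices except those of the tracker. With high probability these choices make the perturbation, the decompositions and the samples succeed. By Lemma 4.3 they determine all the prices. By Lemmas 3.2, 4.3 and 5.3, each phase then takes
$$O(Dm/L^{40})+O(m)=O(m)$$
expected time.

We abort and restart if a run exceeds a suitable multiple of $m\log n$ steps, exceeds the word size, or finds no extension. Each run succeeds with constant probability. Any extension found is optimal, whatever happened earlier, so the answer is always correct. ∎

### 7.2 Large Costs and Capacities

*Proof of Theorem 1.1:* First let $U=n^{O(1)}$ and let $C$ be arbitrary. We use the framework of [12], with a version of *refine* that divides the error parameter by $n$. Obtain an initial circulation from Theorem 7.2 with zero costs. It is $C$-optimal with respect to zero prices.

Suppose $f$ is $\epsilon$-optimal with respect to $p$, and let $\epsilon'=\epsilon/n$. Round each $s_e/\epsilon'$ to the nearest integer and truncate it to $[-n^2,n^2]$. Call the result $\tilde c_e$. Apply Theorem 7.2 to the costs $\tilde c$, obtaining $f'$ and $\tilde p$.

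For the costs $\tilde c$, the circulation $f$ is $n$-optimal with respect to zero prices. By Theorem 2.1(b), $f'$ agrees with $f$ wherever $|\tilde c_e|=n^2$. It is therefore at the lower bound where $\tilde c_e=n^2$ and at the upper bound where $\tilde c_e=-n^2$. Undoing the truncation violates no optimality condition. Undoing the rounding adds at most $1/2$ to the error. So $f'$ is $\epsilon'$-optimal for the true costs with respect to $p+\epsilon'\tilde p$.

After $O(\log_n(nC))$ iterations we have $\epsilon<1/n$. The total expected time is $O((m+n^{1+\delta})\log(nC))$.

For arbitrary $U$, let $K$ run through decreasing powers of $n$, from the least one exceeding $U$ down to $1$. For each $K$, solve the problem whose bounds are rounded outward to multiples of $K$. If any of these problems is infeasible, so is the input.

In units of $K$, the first problem has bounds of absolute value at most one. By the sensitivity theorem of [8] for totally unimodular constraints, if the problem for $K/n$ is feasible, it has an optimum within $mK$ of the given optimum for $K$ on every edge. In units of $K/n$, the correction is thus a circulation problem with bounds of absolute value at most $mn$. There are $O(\log_n(nU))$ such problems. ∎

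**Corollary 7.3** *Fix $\delta>0$ and let $m\ge n^{1+\delta}$. For integer data, there are Las Vegas algorithms with expected time $O(m\log n)$ for bipartite matching, $O(m\log(nU))$ for maximum flow, and $O(m\log(nC))$ for assignment and for single-source shortest paths with negative lengths.*

*Proof:* The first three problems are special cases of the circulation problem.

For shortest paths, split each vertex to remove antiparallel arcs. Give an arc of length $c$ the bounds $0,1$ and the cost $(2n+1)c+1$. Negative simple cycles stay negative, all others become positive, and shortest paths for the new costs are shortest for the old. If the optimal circulation is nonzero, it contains a negative cycle. Otherwise, [12, Theorem 3.4] converts the final prices into prices with nonnegative reduced costs in $O(m+n\log n)$ time, and Dijkstra's algorithm applies. ∎

For comparison, the shortest path bound of Li, Mowry and Rao [15] is $O(m\log(nC)\log n\log\log n)$ at these densities.

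## 8 Remarks

We use the assumption $m\ge n^{1+\delta}$ in two ways. It makes the depth of the routing in Lemma 4.1 constant, and it lets polynomial savings absorb the overhead of Theorem 2.4. We do not know whether a single logarithmic factor suffices on sparse networks. Our result also says nothing about the strongly polynomial part of the conjecture in [12]. The constants are very large, and we make no claim of practicality.

Randomization is central to the tracker, whose congestion is constant only in expectation. A deterministic algorithm with the same bound would need another way to detect changes.

The remaining factor of $\log n$ is the number of phases. In each phase the tracker may have to reexamine a constant fraction of the edges, although very few of them turn out to be stale. Finding the stale edges without this reexamination is the main obstacle to an $O(m)$ bound for non-sparse networks with polynomially bounded data.
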